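# On the Price of Bounded Compilations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with integer weights of aggregate weight $W$ compiles to an Ordered Binary Decision Diagram (OBDD) of size $O(nW)$, and it has been proposed to train neurons so that their compilations are compact. We determine how much accuracy such a requirement can cost. On data labeled by a neuron of aggregate weight $W$, the best OBDD of size $S$ has worst-case accuracy $\frac12+\Theta(\log S/\log W)$, for $n^8\le S\le W\le 2^n$. The upper bound on accuracy holds for every variable order, and extends to free diagrams and Decision-DNNFs. It also holds for every neuron, however trained, that has a decomposable circuit (DNNF) of size $S$. Hence, there is linearly separable data on which every compactly compilable neuron is barely better than a coin flip. We then show that this loss can be avoided by giving up both the neuron and the decision diagram. Under any distribution, a neuron can be replaced, with error $\epsilon$, by a Sentential Decision Diagram of size $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$, or by a DNNF of polynomial size.

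## 1 Introduction

Formal approaches to explainable AI aim at statements about a classifier that hold with certainty. One such approach is *knowledge compilation*, which converts the decision function of a classifier into a circuit on which explanation and verification queries run in polynomial time (Darwiche and Marquis 2002; Chan and Darwiche 2003; Shih, Choi, and Darwiche 2018). Its main obstacle is the size of the circuit, which can be exponential even for one neuron.

Kennedy, Kindo, and Choi (2023) proposed to deal with this obstacle during training. They place a budget on the aggregate weight of a neuron, which guarantees a compact Ordered Binary Decision Diagram (OBDD), and they measure empirically how accuracy grows with OBDD size. A weight budget is only one way to get this guarantee, and the OBDD is only one target language. Their work thus raises a more basic question: *how much accuracy must be lost if a classifier is required to have a compact compilation?*

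In this paper, we answer this question for arbitrary data distributions. Suppose that the labels come from a neuron with $n$ features and aggregate weight $W$, where $W$ lies between a fixed power of $n$ and $2^n$. The table gives the worst-case size needed to reach a fixed accuracy, such as 51% or 99%.

| Classifier | Size |
|---|---|
| any OBDD, FBDD or Decision-DNNF | $W^{\Theta(1)}$ |
| any neuron, compiled exactly to any DNNF | $W^{\Theta(1)}$ |
| any SDD | at most $n^{O(\log\log W)}$ |
| any DNNF | at most $\mathrm{poly}(n,\log W)$ |

The first two rows are our main result. They say that the pseudo-polynomial cost of *exact* compilation must be paid, up to a polynomial, just to beat random guessing by one percent. No training algorithm avoids this cost if it returns a neuron or a decision diagram. The last two rows show that other tractable classifiers do avoid it.

Superpolynomial lower bounds are known for representing a given neuron exactly, by OBDDs (Hosaka et al. 1997) and by DNNFs (de Colnet 2020). They do not restrict a learner, which may return a different function. Indeed, every neuron has a polynomial-size approximate OBDD under product distributions (Gopalan, Klivans, and Meka 2010), and so do bounded-treewidth Bayesian network classifiers under their own distributions (Chubarian and Turán 2020; Chubarian, Joyce, and Turán 2025). Lower bounds for approximate compilation are known for functions that are not neurons (Bollig, Sauerhoff, and Wegener 2002; de Colnet and Mengel 2020). The one-way communication bound for comparing two integers (Miltersen et al. 1998) does concern a neuron, but it applies only to a badly chosen variable order. We know of no earlier superpolynomial bound for approximating a neuron with constant error under all orders.

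Our lower bounds use the Hilbert transform, whose connection to integer comparison appears in (Srinivasan and Yehudayoff 2023). They also use the anti-concentration method of Halász (1977) and an entropy inequality of Li (2026). Our upper bounds assemble known techniques: truncation and fingerprinting of weights (Goldmann, Håstad, and Razborov 1992; Hofmeister 1996), the comparison protocols of Nisan (1993) and Viola (2015), and the use of OBDDs as the primes of an SDD (Bova 2016; Bollig and Buttkus 2019).

Section 2 fixes definitions. Section 3 gives the trade-off between size and accuracy, and Section 4 gives the compilation algorithms. Section 5 discusses what can be explained with their output, and Section 6 concludes.

## 2 Technical Preliminaries

A *classifier* is a function $g:\{0,1\}^n\to\{0,1\}$. We write $\log$ for $\log_2$, and $H$ for Shannon entropy. Throughout, $\mathbf X$ is uniform on $\{0,1\}^n$, and $n$ is larger than a suitable absolute constant.

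**Definition 1** (Neuron)**.** *A neuron is a classifier $f$ where $f(\mathbf x)=1$ iff $\mathbf w\cdot\mathbf x\ge T$, for real weights $\mathbf w$ and a real threshold $T$. If these are integers, the aggregate weight is $|T|+\sum_i|w_i|$.*

Using features in $\{-1,+1\}$ instead changes the aggregate weight by a factor of at most 3. A neuron of aggregate weight $W$ has an OBDD of size $O(nW)$ (Shi et al. 2020). Rational weights can be replaced, in polynomial time, by equivalent integer weights with $\log W=O(n^3)$ (Frank and Tardos 1987). We assume this bound from now on.

**Definition 2** (Accuracy)**.** *Given a neuron $f$ and a distribution $\mu$ on $\{0,1\}^n$, the accuracy of a classifier $g$ is $\Pr_{\mathbf x\sim\mu}[g(\mathbf x)=f(\mathbf x)]$.*

We consider the following target languages, and measure size by the number of edges.

- A *DNNF* is a circuit of and-gates and or-gates over literals and constants, in which the inputs of each and-gate mention disjoint sets of features.
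- A *Decision-DNNF* is a rooted DAG with sinks 0 and 1 and two kinds of internal nodes. A decision node tests a feature that is not mentioned below it. An and-node has two children that mention disjoint sets of features. An *FBDD* has no and-nodes, and an *OBDD* is an FBDD whose tests follow one fixed order.
- A *Sentential Decision Diagram (SDD)* follows a binary tree over the features, called a vtree (Darwiche 2011). It is a constant, a literal, or a disjunction $\bigvee_i p_i\wedge s_i$. The primes $p_i$ are SDDs over the left subtree that are consistent, mutually exclusive and exhaustive. The subs $s_i$ are SDDs over the right subtree. OBDDs correspond to SDDs with right-linear vtrees. We do not require SDDs to be compressed.

For $I\subseteq\{1,\dots,n\}$, let $\mathbf x_I$ be the restriction of $\mathbf x$ to $I$. A partition $(I,J)$ of the features is *balanced* if $|I|,|J|\ge n/4$. The *density* of $A\subseteq\{0,1\}^I$ is $|A|/2^{|I|}$. A *balanced rectangle* is a set $A\times A'$ with $A\subseteq\{0,1\}^I$ and $A'\subseteq\{0,1\}^J$, for a balanced partition $(I,J)$.

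**Fact 1** (Bova et al. 2016)**.** *If $g$ has a DNNF of size at most $S$, where $S\ge n$, then $g^{-1}(1)$ is a union of $O(S)$ balanced rectangles, possibly over different partitions.*

## 3 On the Accuracy of Compilable Classifiers

We now state our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $W$ with $n^2\le W\le 2^n$, there are a neuron $f$ of aggregate weight at most $W$ and a distribution $\mu$ such that, for all $S\ge n$:*

*(a) Every classifier with a Decision-DNNF of size at most $S$ has accuracy at most*
$$\frac12+C\,\frac{\log S}{\log W}.$$

*(b) Let $h_1,\dots,h_k$ be neurons with arbitrary real weights, each having a DNNF of size at most $S$. For every Boolean function $F$, the classifier $F(h_1,\dots,h_k)$ has accuracy at most*
$$\frac12+Ck\,\frac{\log S}{\log W}.$$

Part (b) covers neural networks of any depth whose first-layer neurons are compiled one at a time, as in (Shi et al. 2020). For $W=2^n$, such a network needs $k\log S=\Omega(n)$ to reach 51% accuracy, on data that one unconstrained neuron classifies perfectly.

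Part (a) is tight up to the constant.

**Theorem 2.** *Let $n^8\le S\le W\le 2^n$. For every neuron of aggregate weight at most $W$, every distribution and every variable order, some OBDD of size at most $S$ has accuracy $\frac12+\Omega(\log S/\log W)$.*

For neurons, the obstruction already appears on a small training set.

**Corollary 1.** *There is a linearly separable dataset of $n^4$ examples on which, for all $S\ge n$, every neuron with a DNNF of size at most $S$ has training accuracy at most $\frac12+O((\log S)/n)$.*

In the rest of this section we derive Theorem 1 from four lemmas. The Appendix proves the lemmas, Theorem 2 and Corollary 1.

We first need a neuron whose weighted sum is as spread out as possible on every large set of features. Random weights provide one.

**Lemma 1.** *There are absolute constants $c,C_1>0$ such that, for $n^2\le W\le2^n$, there are a neuron $f=(\mathbf w,T)$ of aggregate weight at most $W$ and a number $D\ge W^c$ with:*

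1. *$\Pr[\mathbf w_I\cdot\mathbf X_I=a]\le C_1/D$ for all integers $a$ and all $I$ with $|I|\ge n/4$;*
2. *$Z\ge(\ln D)/(4D)$, where $Z=2^{-n}\sum_{\mathbf x:\,\mathbf w\cdot\mathbf x\ne T}1/|\mathbf w\cdot\mathbf x-T|$.*

Fix this neuron. We weight each input by its inverse distance to the decision boundary:
$$\mu(\mathbf x)=\frac{2^{-n}}{Z\,|\mathbf w\cdot\mathbf x-T|},$$
with $\mu(\mathbf x)=0$ on the boundary itself. Intuitively, $\mu$ spreads its mass over $\Theta(\log W)$ orders of magnitude of the distance, and a classifier with $\log S$ bits of memory can attend to only $O(\log S)$ of them. The next definition makes this notion of memory precise.

**Definition 3** (One-Way Decomposition)**.** *A one-way decomposition of a classifier $g$ is an expression*
$$g(\mathbf x)=\sum_e \mathbf 1[\mathbf x_{I_e}\in A_e]\;g_e(\mathbf x_{J_e}),$$
*where each $(I_e,J_e)$ is a balanced partition, each $g_e$ is Boolean, and the events $\mathbf x_{I_e}\in A_e$ are pairwise disjoint. Its entropy is $\sum_e\alpha_e\log(1/\alpha_e)$, where $\alpha_e$ is the density of $A_e$.*

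**Lemma 2.** *For the neuron $f$ and distribution $\mu$ above:*

1. *If $(I,J)$ is balanced and $A\subseteq\{0,1\}^I$ has density $\alpha$, then $\mu(\mathbf x_I\in A)=O(\alpha)$.*
2. *A classifier with a one-way decomposition of entropy $E$ has accuracy at most $\frac12+O((1+E)/\log W)$.*

**Lemma 3.** *A classifier with a Decision-DNNF of size at most $S$, where $S\ge n$, has a one-way decomposition of entropy at most $\log(S+1)$.*

Lemma 3 fails for general DNNFs, as Section 4 implies. For neurons there is a substitute: a small DNNF forces the weights, after rounding, to have a sum of low entropy.

**Lemma 4.** *Let $h$ be a neuron with a DNNF of size at most $S$, where $S\ge n$. There is a neuron $h'$ with integer weights $\mathbf v$ such that $\mu(h\ne h')=O(1/S)$ and $H(\mathbf v\cdot\mathbf X)=O(\log S)$.*

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3.

For (b), replace each $h_i$ by the neuron $h_i'$ of Lemma 4, with weights $\mathbf v^i$. The accuracy changes by $O(k/S)$, which is $O(k/\log W)$ since $S\ge n\ge\log W$.

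Let $I$ consist of the first $\lfloor n/2\rfloor$ features and $J$ of the rest. Partition $\{0,1\}^I$ by the value of the tuple $(\mathbf v^1_I\cdot\mathbf x_I,\dots,\mathbf v^k_I\cdot\mathbf x_I)$. On each class, $F(h'_1,\dots,h'_k)$ depends only on $\mathbf x_J$. This gives a one-way decomposition of entropy at most
$$\sum_i H(\mathbf v^i_I\cdot\mathbf X_I)\le\sum_i H(\mathbf v^i\cdot\mathbf X)=O(k\log S),$$
because adding an independent variable cannot lower entropy. Now apply Lemma 2. □

## 4 A Quasi-Polynomial Time Algorithm

Theorem 1 leaves one possibility open: a tractable classifier that is neither a neuron nor a decision diagram. Such a classifier can indeed match any neuron, and we can construct it without knowing the distribution.

**Theorem 3.** *Let $f$ be a neuron of aggregate weight $W\ge1$, let $0<\epsilon<1$, and let $\lambda=\log(2+\log_nW)$. A randomized algorithm constructs an SDD $g$, with time and size $(n^\lambda/\epsilon)^{O(1)}$, such that*
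$$\Pr[g(\mathbf x)\ne f(\mathbf x)]\le\epsilon\quad\text{for every input }\mathbf x.$$
*In particular, the size is always at most $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$.*

We may therefore train a neuron by any method, with no budget, and then apply Theorem 3. On every distribution of labeled examples, with noisy labels or not, the expected accuracy drops by at most $\epsilon$.

The construction reads the weights at several precisions. Put $w_0=-T$, $x_0=1$ and $N=n+1$. Fix an integer base $B\ge2$, and let $m$ be least with $B^m>N\max_i|w_i|$. For each *level* $j\in\{0,\dots,m\}$, let
$$s_j(\mathbf x)=\sum_{i=0}^n\left\lfloor \frac{Nw_i}{B^j}\right\rfloor x_i .$$
We call level $j$ *open* for $\mathbf x$ if $-N<s_j(\mathbf x)<0$, and *settled* otherwise. By convention, level $m+1$ is open.

**Proposition 1.** *Each input $\mathbf x$ has a critical level $j^\star\in\{0,\dots,m\}$ such that level $j$ is settled iff $j\le j^\star$. Moreover, $f(\mathbf x)=1$ iff $s_{j^\star}(\mathbf x)\ge0$, and $|s_j(\mathbf x)|<BN$ for $j^\star\le j\le m$.*

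Below the critical level the sums may be huge, so we keep only their residues. Given $\delta>0$, draw $p$ uniformly from the first $\lceil n\log(2NW)/\delta\rceil$ primes above $2BN$. Let $\hat s_j(\mathbf x)$ be the residue of $s_j(\mathbf x)$ modulo $p$ with least absolute value. The *test* of level $j$ reports "open" if $-N<\hat s_j(\mathbf x)<0$ or $j=m+1$, and "settled" otherwise.

**Proposition 2.** *For every input $\mathbf x$, we have $\hat s_j(\mathbf x)=s_j(\mathbf x)$ for $j^\star\le j\le m$. The test of any given level errs with probability at most $\delta$.*

We find $j^\star$ by a binary search that can backtrack from erroneous tests, and then read the sign of $\hat s_{j^\star}$. Once the primes are fixed, this procedure is a *congruence tree*: a decision tree in which each node branches on the residue of an integer affine form of $\mathbf x$.

**Proposition 3.** *A congruence tree of depth $d$, with moduli at most $P$, can be converted to an SDD of size $O(nP^{4d})$, in time polynomial in this bound.*

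The Appendix proves these propositions and completes the proof of Theorem 3.

### 4.1 An Example

Consider the neuron $1250x_1+742x_2-1990x_3\ge1$, with $N=4$ and $B=10$. The scaled weights $Nw_i$ are $(-4,5000,2968,-7960)$, so $m=4$. A level is open if its sum is $-1$, $-2$ or $-3$. The table shows the sums for three inputs, with the critical level in bold.

| $\mathbf x$ | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $f$ |
|---|---|---|---|---|---|---|
| $(1,1,1)$ | **4** | −1 | −2 | −2 | −2 | 1 |
| $(1,0,1)$ | −2964 | −297 | −31 | **−4** | −2 | 0 |
| $(0,1,0)$ | 2964 | 295 | 28 | **1** | −1 | 1 |

Take level 1 of the last input. With $p=83$ we get $\hat s_1=-37$, and the test correctly reports "settled." The residue has the wrong sign, but signs are read only at the critical level. With $p=149$ we get $\hat s_1=-3$, and the test errs.

### 4.2 Improvements

Congruence trees can be run one after another, so the construction extends to networks with a narrow first layer.

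**Corollary 2.** *Let $f_1,\dots,f_k$ be neurons of aggregate weight at most $W$, and let $F$ be any Boolean function. There is a random SDD of size $(n^\lambda k/\epsilon)^{O(k)}$ that, on each input, differs from $F(f_1,\dots,f_k)$ with probability at most $\epsilon$.*

If we do not need determinism, we can guess the critical level instead of searching for it. The size then becomes polynomial, and the error becomes one-sided.

**Theorem 4.** *Given a neuron $f$ of aggregate weight $W$, a randomized algorithm constructs a DNNF $g$ in time $\mathrm{poly}(n,\log W,1/\epsilon)$, such that $f$ always entails $g$, and $\Pr[g(\mathbf x)\ne f(\mathbf x)]\le\epsilon$ for every $\mathbf x$.*

## 5 Explaining the Compiled Classifier

SDDs support conditioning and model counting in polynomial time. Without compression, they also support negation and pairwise conjunction over a common vtree (Darwiche 2011; Van den Broeck and Darwiche 2015). If the SDD of Theorem 3 is the classifier that we deploy, then its PI-explanations and model counts can be computed exactly, in time polynomial in its size.

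These answers describe the SDD. It may differ from the trained neuron on some inputs, and it need not inherit properties such as monotonicity. Theorem 1(b) shows that leaving the class of neurons is unavoidable in general.

Theorem 4 gives sound, though incomplete, answers about the neuron itself. If $g$ has no model that satisfies a given condition, then neither does $f$. Applying the theorem to $\neg f$, which is also a neuron, gives the same guarantee for the other label.

## 6 Conclusion

We determined the worst-case trade-off between the size of a decision diagram and its accuracy on data labeled by a neuron. The same limit on accuracy applies to every neuron that compiles exactly to a decomposable circuit. A guarantee of accuracy for compilation-aware training must therefore restrict the data, or allow a wider class of classifiers. We showed that SDDs are such a class, at quasi-polynomial size.

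Our bounds are asymptotic, and their constants are not optimized. We do not know whether Theorem 3 can be improved to polynomial size, either for SDDs or for deterministic DNNFs.

## A Proofs

We use two classical inequalities. For subsets of $\mathbb R/\mathbb Z$, $|\cdot|$ denotes Lebesgue measure. We write $\|t\|$ for the distance from $t$ to the nearest integer.

**Fact 2** (Kneser 1956)**.** *Nonempty compact sets $U,V\subseteq\mathbb R/\mathbb Z$ satisfy $|U+V|\ge\min\{1,|U|+|V|\}$.*

**Fact 3** (M. Riesz's inequality)**.** *Let $r\ge2$ and $1/r+1/r'=1$. For finitely supported $\varphi,\psi:\mathbb Z\to\mathbb R$,*
$$\Big|\sum_{a\ne b}\frac{\varphi(a)\psi(b)}{a-b}\Big|\le 2r\,\|\varphi\|_{r'}\|\psi\|_r .$$

The optimal constant in Fact 3 is $\pi\cot(\pi/(2r))$, which is at most $2r$ (Bañuelos and Kwaśnicki 2019).

*Proof of Lemma 1.* Let $M=2^{19}$, $\beta=1/(2M)$, $c=\beta^2/8$, $q=\lfloor W^c\rfloor$ and $D=q\sqrt n$. Then $D\ge W^c$. Draw $w_1,\dots,w_n$ independently and uniformly from $\{1,\dots,q\}$. Call $\theta\in\mathbb R/\mathbb Z$ *bad* if $\|\theta w_i\|\le\beta$ for at least $n/8$ indices $i$.

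*Step 1: few frequencies are bad.* The Fejér kernel
$$K(t)=\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e^{2\pi \mathrm i kt}=\frac1M\Big(\frac{\sin\pi Mt}{\sin\pi t}\Big)^2$$
is nonnegative, and is at least $4M/\pi^2\ge M/3$ when $\|t\|\le\beta$. Let $G(\theta)=\frac1q\sum_{w=1}^qK(\theta w)$.

For $k\neq0$, the function $\frac1q\sum_we^{2\pi \mathrm i kw\theta}$ has $L^2$ norm $q^{-1/2}$. Hence $G-1$ has $L^2$ norm at most $Mq^{-1/2}$, and the set where $G>2$ has measure at most $M^2/q$.

If $G(\theta)\le2$, then $\Pr[\|\theta w_i\|\le\beta]\le6/M\le2^{-16}$. Such a $\theta$ is bad with probability at most $2^n\cdot2^{-16n/8}=2^{-n}\le1/q$. We can therefore fix weights for which the bad set has measure at most $\eta=(M^2+1)/q$. For large $n$, we have $\eta<1$.

*Step 2: point probabilities.* Here we follow Halász (1977). Fix $I$ with $|I|\ge n/4$, and let
$$Q(\theta)=\sum_{i\in I}\|\theta w_i\|^2,\qquad L(u)=\{\theta:Q(\theta)\le u\}.$$
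If $\theta$ is not bad, then $Q(\theta)>\beta^2n/8=cn$. Thus $|L(cn)|\le\eta$.

Since $\sqrt Q$ is subadditive, the $k$-fold sumset of $L(u)$ lies in $L(k^2u)$. For $0<u\le cn$, take $k=\lfloor\sqrt{cn/u}\rfloor$. Fact 2 and $\eta<1$ give
$$|L(u)|\le\eta/k\le2\eta\sqrt{u/(cn)}.$$
By Fourier inversion and the inequality $|\cos\pi t|\le e^{-\|t\|^2}$,
$$\Pr[\mathbf w_I\cdot\mathbf X_I=a]\le\int_0^1e^{-Q(\theta)}d\theta=\int_0^\infty e^{-u}|L(u)|\,du\le\frac{2\eta}{\sqrt{cn}}+e^{-cn}.$$
The first term is $O(1/D)$. So is the second, since $D\le2^{cn}\sqrt n$.

*Step 3: the threshold.* Let $Y$ be the set of integers within distance $D$ of the mean of $\mathbf w\cdot\mathbf X$, so that $|Y|\le3D$. The variance of $\mathbf w\cdot\mathbf X$ is at most $D^2/4$, so $\mathbf w\cdot\mathbf X\in Y$ with probability at least $3/4$. For each $a\in Y$,
$$\sum_{T\in Y\setminus\{a\}}\frac1{|a-T|}\ge\sum_{t=1}^{\lfloor D\rfloor}\frac1t\ge\ln D.$$
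Hence the average of $Z$ over $T\in Y$ is at least $(\ln D)/(4D)$, and we fix a $T$ that attains this bound. The aggregate weight is at most $3nq\le W$. □

*Proof of Lemma 2.* Put $\rho=C_1/D$. Let $(I,J)$ be balanced, and let $A\subseteq\{0,1\}^I$ have density $\alpha>0$.

For part 1, fix $\mathbf x_I$. As $\mathbf x_J$ varies uniformly, the integer $\mathbf w\cdot\mathbf x-T$ takes each value with probability at most $\rho$. So the mean of $1/|\mathbf w\cdot\mathbf x-T|$, with boundary points contributing zero, is at most $2\rho(1+\ln D)+1/D$. This is $O(Z)$ by Lemma 1. Summing over $\mathbf x_I\in A$ gives $\mu(\mathbf x_I\in A)=O(\alpha)$.

For part 2, let $\kappa(\mathbf x)=1/(Z(\mathbf w\cdot\mathbf x-T))$ off the boundary, and $\kappa(\mathbf x)=0$ on it. Then $\mu=2^{-n}|\kappa|$, and the sign of $\kappa$ gives the label. The accuracy of $g$ is therefore
$$\tfrac12+\mathbb E[\kappa(\mathbf X)g(\mathbf X)]-\tfrac12\mathbb E[\kappa(\mathbf X)].\tag{1}$$
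Given a Boolean function $g'$ of $\mathbf x_J$, define
$$\varphi(a)=\Pr[\mathbf X_I\in A,\ \mathbf w_I\cdot\mathbf X_I=a],\qquad \psi(b)=\Pr[g'(\mathbf X_J)=1,\ T-\mathbf w_J\cdot\mathbf X_J=b].$$
Both functions are bounded by $\rho$, and their sums are at most $\alpha$ and 1, respectively. Hence $\|\varphi\|_{r'}\le\rho^{1/r}\alpha^{1-1/r}$ and $\|\psi\|_r\le\rho^{1-1/r}$. Choose $r=2+\log(1/\alpha)$, so that $\alpha^{-1/r}\le2$. By Fact 3,
$$\big|\mathbb E[\kappa(\mathbf X)\,\mathbf 1[\mathbf X_I\in A]\,g'(\mathbf X_J)]\big|=\frac1Z\Big|\sum_{a\ne b}\frac{\varphi(a)\psi(b)}{a-b}\Big|\le\frac{4\rho}Z\,\alpha\Big(2+\log\frac1\alpha\Big).\tag{2}$$

By Lemma 1, $\rho/Z=O(1/\log W)$. In a one-way decomposition the events are disjoint, so $\sum_e\alpha_e\le1$. Summing (2) over its terms gives $|\mathbb E[\kappa g]|=O((1+E)/\log W)$. Taking $\alpha=1$ and $g'=1$ in (2) gives $|\mathbb E[\kappa]|=O(1/\log W)$. Substitute both bounds in (1). □

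*Proof of Lemma 3.* Let $V(v)$ be the set of features mentioned at or below node $v$. If the root has $|V|\le2n/3$, then a decomposition with one term and entropy zero exists.

Otherwise, given $\mathbf x$, walk down from the root until reaching a node $v$ with $|V(v)|\le2n/3$. At a decision node, follow the edge chosen by $\mathbf x$. At an and-node, move to the child with more features, breaking ties in a fixed way, but abort if the other child evaluates to 0. If the walk aborts, then $g(\mathbf x)=0$. If not, $g(\mathbf x)$ is the value of $v$.

For each edge $e=(u,v)$, consider the event that the walk ends by traversing $e$. These events are disjoint, and there are at most $S$ of them. Whether the walk reaches $u$ depends only on features outside $V(u)$, since no feature of $V(u)$ is tested above $u$ or occurs in a side branch of a path to $u$. Since $|V(u)|>2n/3$, there are fewer than $n/3$ such features. We consider two cases.

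*Case 1: $u$ is an and-node.* Then $n/3<|V(v)|\le2n/3$, and we take $J_e=V(v)$.

*Case 2: $u$ is a decision node.* The event depends on at most $n/3+1$ features, none of them in $V(v)$. At least $n/3$ features lie outside $V(v)$. So we can extend the former set to a set $I_e$ that avoids $V(v)$ and gives a balanced partition.

In both cases, the event depends only on $\mathbf x_{I_e}$, and the value of $v$ depends only on $\mathbf x_{J_e}$. The densities $\alpha_e$, together with the probability of aborting, form a distribution on at most $S+1$ outcomes. This bounds the entropy. □

The next lemma is a case of Theorem 1.4 in (Li 2026). We include a short proof based on the coupling used there.

**Lemma 5.** *If $\Pr[\mathbf v\cdot\mathbf X=t]=\pi_0>0$ for some $t$, then $H(\mathbf v\cdot\mathbf X)\le2\log(1/\pi_0)$.*

*Proof.* Let $\mathbf Y$ be uniform on $\{\mathbf y:\mathbf v\cdot\mathbf y=t\}$ and independent of $\mathbf X$. Let $\mathbf U=\mathbf X\oplus\mathbf Y$. Then $\mathbf U$ is uniform and independent of $\mathbf Y$. The mutual information between $\mathbf X$ and $\mathbf U$ is $n-H(\mathbf Y)=\log(1/\pi_0)$. It thus suffices to show that $H(\mathbf v\cdot\mathbf X\mid\mathbf U)\le\log(1/\pi_0)$.

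Fix a value of $\mathbf U$, with zeros on $I$ and ones on $J$. Then $\mathbf v\cdot\mathbf X$ equals $2\,\mathbf v_I\cdot\mathbf Y_I$ plus a constant. The distribution of $\mathbf v_I\cdot\mathbf Y_I$ is
$$\nu(a)=\Pr[\mathbf v_I\cdot\mathbf X_I=a]\,\Pr[\mathbf v_J\cdot\mathbf X_J=t-a]/\pi_0,$$
where both probabilities are unconditional. By the inequalities of Jensen and Cauchy–Schwarz, $H(\nu)\le2\log\sum_a\sqrt{\nu(a)}\le\log(1/\pi_0)$. □

*Proof of Lemma 4.* Write $h(\mathbf x)=1$ iff $\gamma(\mathbf x)>0$, where $\gamma(\mathbf x)=\mathbf u\cdot\mathbf x-\theta$ is never zero. This can be arranged by lowering the threshold slightly. Cover $h^{-1}(1)$ by $O(S)$ balanced rectangles, using Fact 1. We use the following observation.

(∗) A balanced rectangle of uniform probability below $S^{-4}$ has a side of density below $S^{-2}$. By Lemma 2, its $\mu$-probability is $O(S^{-2})$.

If $\Pr[h(\mathbf X)=1]<S^{-4}$, then (∗) gives $\mu(h=1)=O(1/S)$, and we take $h'=0$ and $\mathbf v=\mathbf 0$. Otherwise, let $\Delta>0$ be least such that
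$$\Pr[0<\gamma(\mathbf X)\le3\Delta]\ge S^{-4}.\tag{3}$$
By minimality, $\Pr[0<\gamma(\mathbf X)<3\Delta]<S^{-4}$.

We claim that the band $\{0<\gamma<\Delta\}$ has $\mu$-probability $O(1/S)$. Consider a rectangle $A\times A'$ of the cover that meets the band. Let $a$ be the minimum of $\mathbf u_I\cdot\mathbf x_I$ on $A$, and $b$ the minimum of $\mathbf u_J\cdot\mathbf x_J$ on $A'$. On the rectangle,
$$\gamma(\mathbf x)=(\mathbf u_I\cdot\mathbf x_I-a)+(\mathbf u_J\cdot\mathbf x_J-b)+(a+b-\theta).$$
All three terms are nonnegative, and the last is below $\Delta$. The points where the first two terms are both below $\Delta$ form a sub-rectangle. It contains every point of the band in $A\times A'$, and it lies in $\{0<\gamma<3\Delta\}$. Applying (∗) to each of these $O(S)$ sub-rectangles proves the claim.

Now let $v_i$ be the integer nearest to $2nu_i/\Delta$. For all $\mathbf x$,
$$\big|\mathbf v\cdot\mathbf x-2n\theta/\Delta-2n\gamma(\mathbf x)/\Delta\big|\le n/2.$$
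Let $h'(\mathbf x)=1$ iff $\mathbf v\cdot\mathbf x\ge2n\theta/\Delta+n$. Then $h'=h$ outside the band.

On the event in (3), the integer $\mathbf v\cdot\mathbf X$ lies in a fixed interval of length $7n$. Some value therefore has probability at least $S^{-4}/(8n)$. By Lemma 5, $H(\mathbf v\cdot\mathbf X)\le2\log(8nS^4)=O(\log S)$. □

*Proof of Corollary 1.* Take $W=2^n$ in Theorem 1. Draw $n^4$ examples from $\mu$ and label them by $f$. There are at most $2^{n^2}$ distinct neurons (Muroga 1971). By Hoeffding's inequality, the training accuracy of a given neuron exceeds its accuracy by more than $1/n$ with probability at most $e^{-2n^2}$. So for some dataset this happens to no neuron. Apply Theorem 1(b) with $k=1$. □

*Proof of Proposition 1.* For $j<m$, comparing the two sums term by term gives
$$Bs_{j+1}\le s_j\le Bs_{j+1}+(B-1)N.\tag{4}$$
Thus $s_{j+1}\ge0$ implies $s_j\ge0$, and $s_{j+1}\le-N$ implies $s_j\le-N$. Level 0 is settled because $s_0=N(\mathbf w\cdot\mathbf x-T)$ is a multiple of $N$. So the settled levels form an initial segment, and on each of them $s_j\ge0$ iff $f(\mathbf x)=1$.

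If $j^\star\le j<m$, then level $j+1$ is open, and (4) gives $|s_j|<BN$. Finally, every coefficient of $s_m$ is 0 or $-1$, so $|s_m|\le N<BN$. □

*Proof of Proposition 2.* The first claim follows from Proposition 1 and $p>2BN$. Hence only the test of a settled level can err. It does so only if $p$ divides one of the $n$ nonzero integers $s_j(\mathbf x)+1,\dots,s_j(\mathbf x)+n$. Each has absolute value at most $2NW$, and so has at most $\log(2NW)$ prime divisors. □

*Proof of Proposition 3.* Run the tree with $x_n=0$, and then again with $x_n=1$. This is a congruence tree of depth at most $2d$ over $x_1,\dots,x_{n-1}$, with at most $P^{2d}$ leaves. The inputs that reach a leaf are defined by at most $2d$ congruences. An OBDD of width at most $P^{2d}$ recognizes them by storing the partial residues.

The consistent OBDDs among these are mutually exclusive and exhaustive, so we take them as primes. On each prime, the classifier equals $0$, $1$, $x_n$ or $\neg x_n$, which we take as the sub. The result is an SDD for the vtree whose left subtree is right-linear over $x_1,\dots,x_{n-1}$ and whose right subtree is $x_n$. □

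*Proof of Theorem 3.* We use the noisy binary search of Feige et al. (1994). Set
$$B=n,\quad d_0=\lceil\log(m+1)\rceil,\quad \ell=\lfloor\log_n(1/\epsilon)\rfloor,\quad R=d_0+2\ell,\quad \delta=\frac1{12n2^{d_0}}.$$
Then $d_0=O(\lambda)$. Since $\log W=O(n^3)$, all primes that can be drawn are at most $P=n^{O(1)}$.

Form a binary search tree of depth at most $d_0$ whose nodes are intervals of $\{0,\dots,m\}$. Below each leaf $\{j\}$, attach an infinite path of nodes labeled $\{j\}$. Starting at the root, take $R$ steps, each with an independent prime. At a node $[a,b]$, test levels $a$ and $b+1$ and, if $a<b$, the lowest level of the upper child. If $a$ is reported open or $b+1$ is reported settled, move to the parent, or stay if at the root. Otherwise, move to the child indicated by the tests. After $R$ steps, output 1 iff $\hat s_a(\mathbf x)\ge0$, where $a$ is the lowest level of the current node.Fix $\mathbf x$, and call the node at depth $R$ labeled $\{j^\star\}$ the *target*. A step with no erroneous test moves one edge closer to the target. Any other step moves at most one edge away. If at most $\ell$ steps contain errors, we finish within distance $2\ell$ of the target. All such nodes are labeled $\{j^\star\}$, so the output is $f(\mathbf x)$.

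Given the earlier steps, each step contains an error with probability at most $3\delta$. The probability that more than $\ell$ steps do so is at most
$$2^R(3\delta)^{\ell+1}\le n^{-(\ell+1)}\le\epsilon.$$

Draw the primes in advance. The procedure is then a congruence tree of depth at most $3R+1$. Proposition 3 gives an SDD of size $n^{O(R+1)}=(n^\lambda/\epsilon)^{O(1)}$. □

*Proof of Corollary 2.* Concatenate the $k$ congruence trees above, each with error $\epsilon/k$. Label the leaves by $F$, and apply Proposition 3. □

*Proof of Theorem 4.* Set $B=2$ and $\delta=\epsilon/(m+1)$, and draw one prime $p$. Let $g_j(\mathbf x)=1$ iff level $j+1$ is reported open and $\hat s_j(\mathbf x)\ge0$. Each $g_j$ has an OBDD of size $O(np^2)$, so $g=\bigvee_{j=0}^mg_j$ is a DNNF of the stated size.

If $f(\mathbf x)=1$, then $g_{j^\star}(\mathbf x)=1$ for every $p$. Conversely, no test errs on $\mathbf x$ with probability at least $1-\epsilon$. In that case, $g_j(\mathbf x)=1$ implies $j\ge j^\star$ and $s_j(\mathbf x)\ge0$. Hence $j=j^\star$ and $f(\mathbf x)=1$. □

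*Proof of Theorem 2.* Set $B=\lfloor S^{1/4}\rfloor$, so that $m+1=O(\log W/\log S)$, and set $\delta=1/(4(m+1))$. Independently draw a prime $p$, a uniform level $j\in\{0,\dots,m\}$ and a uniform bit $z$. If level $j+1$ is reported open and level $j$ is reported settled, output 1 iff $\hat s_j(\mathbf x)\ge0$. Otherwise, output $z$.

Fix $\mathbf x$. If $j=j^\star$, the output is correct. If $j\ne j^\star$, the output is $z$ unless the test of level $j+1$ errs. So the output is correct with probability at least
$$\frac12+\frac1{2(m+1)}-\delta=\frac12+\frac1{4(m+1)}.$$
For any distribution, some choice of $(p,j,z)$ attains this accuracy.

The classifier stores two residues, so it has an OBDD of size $O(np^2)$ in any order. We draw from $O(n^3)$ primes, and the $t$-th prime is $O(t\log t)$. Thus $p=O((nS^{1/4}+n^3)\log S)$. Since $S\ge n^8$, the size is $O(S^{7/8}\log^2S)$, which is at most $S$ for large $n$. □
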